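# The Price of Heteroscedasticity in Quasiconvex Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Mukherjee, Patra, Johnson and Morita state a sharp oracle inequality for the least squares estimator (LSE) of a bounded quasiconvex function of $d\ge2$ variables. Their errors have finite variance and may depend on the covariates. We show that this inequality fails in every dimension $d\ge2$, and that no estimator attains its rate under those assumptions. We then find the correct rates for squared $L_2$ loss. Under a bound on the unconditional error variance, the minimax rate is $n^{-2/(d+3)}$. The worst-case risk of the LSE has the larger order $n^{-1/(d+1)}$, even for conditionally Gaussian errors. For $d\ge3$ we obtain both rates under any finite number $q\ge2$ of unconditional moments, and a polynomial gap always remains. For $d\ge4$ a logarithmic gap remains even for marginally sub-Gaussian errors. These lower bounds use a uniform design and hold with or without monotonicity.

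## 1. Introduction

Firms that use different inputs are seldom exposed to the same amount of random variation. A method for estimating production functions should therefore tolerate noise whose size changes with the inputs. We ask how much of this can be tolerated when the only structure available is the convexity of the input requirement sets.

Suppose that $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $d\ge2$ and
$$Y=\varphi(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0.\tag{1}$$
After a change of sign, the usual axioms of production say that $\varphi$ is quasiconvex and decreasing. Mukherjee, Patra, Johnson and Morita (2020), abbreviated MPJM below, introduced the LSE under these constraints. Their Theorem 5.1 states that the LSE over uniformly bounded quasiconvex functions satisfies a sharp oracle inequality with remainder of order
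$$\rho_n=\begin{cases}n^{-1/2},&d=2,\\ n^{-1/2}\log n,&d=3,\\ n^{-2/(d+1)},&d\ge4.\end{cases}\tag{2}$$
They conclude that the LSE is minimax optimal for $d\ge4$.

A principal feature of that theorem is its weak hypothesis on the errors: a continuous density, and finiteness of $\operatorname{var}(\varepsilon)$ and $\|\mathbb E(\varepsilon\mid X)\|_\infty$. The last quantity vanishes in model (1), and the proof uses $\|\mathbb E(|\varepsilon|\mid X)\|_\infty$ instead. We treat both readings. Under either one, the rate (2) is unattainable.

Earlier work on heavy-tailed least squares mostly rules out strong heteroscedasticity. Han and Wellner (2019) obtain rates for errors independent of the covariates. They also show that dependence can make the LSE arbitrarily slow over an unbounded class. Kuchibhotla and Patra (2022) assume a bounded conditional variance. Ding, Li and Xue (2025) treat non-Donsker and set-structured classes, with rates stated under a bounded conditional moment. For independent errors, Kur, Dagan and Rakhlin (2019) and Han (2021) prove that least squares is optimal for several large classes governed by their level sets.

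The closest works are three recent ones. Baraud and Maillard (2025) bound the $\ell_1$ risk of a new shape constrained estimator by average error moments. Baraud (2026) shows that, in fixed design, a single observation of variance $n$ can make the univariate unimodal LSE inconsistent. Li and Neykov (2026) use a two-point argument to show that, for a particular star-shaped class, an unconditional variance bound does not give the usual minimax rate. We know of no earlier determination of the minimax risk, or of the risk of the LSE, for multivariate quasiconvex regression under unconditional moment bounds.

### 1.1. Our contributions

We first give a single distribution on which the inequality of MPJM fails for all large $n$. We then determine the following worst-case risks up to constant factors, for bounded quasiconvex functions and a uniform design on the cube.

| Assumption on the errors | Dimension | LSE | Minimax |
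|---|---|---|---|
| $\mathbb E\varepsilon^2\le\sigma^2$ | $d\ge2$ | $n^{-1/(d+1)}$ | $n^{-2/(d+3)}$ |
| $\mathbb E\varepsilon^2\le\sigma^2$ and $\mathbb E(\lvert\varepsilon\rvert\mid X)\le\sigma$ | $d\ge2$ | $n^{-2/(d+3)}$ | $n^{-2/(d+3)}$ |
| $\mathbb E\lvert\varepsilon\rvert^q\le\sigma^q$, $2\le q<\infty$ | $d\ge3$ | $n^{-2(1-1/q)/(d+1)}$ | $n^{-2/(d+1+4/q)}$ |
| $\mathbb E\exp(\varepsilon^2/\sigma^2)\le2$ | $d\ge4$ | $n^{-2/(d+1)}\sqrt{\log n}$ | $(n^{-1}\log n)^{2/(d+1)}$ |
| $\mathbb E(\lvert\varepsilon\rvert^s\mid X)\le\sigma^s$, $\frac{d+1}{d-1}<s\le2$ | $d\ge4$ | $n^{-2/(d+1)}$ | $n^{-2/(d+1)}$ |

The upper bounds are sharp oracle inequalities, and they allow heavier covariate tails than those in MPJM. The threshold $(d+1)/(d-1)$ in the last row cannot be lowered, whatever finite number of unconditional moments is added.

MPJM also give a bound for the LSE that uses no bound on $\varphi$. We prove that for $d\ge4$ its rate is valid in the well-specified model and cannot be improved.

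Several of our tools are classical. Perturbing a convex body by caps is standard in set estimation (Mammen and Tsybakov, 1995; Dudley, 1999), as is the use of finite sieves. The reduction to level sets follows Carpenter et al. (2018), Kur et al. (2019), Han (2021) and MPJM. Our chaining with truncation follows Ossiander (1987). Bounding the risk of an LSE from below by means of a well-fitting distant competitor follows Birgé and Massart (1993), Chatterjee (2014) and Kur et al. (2024). The new element is the position of the noise. We put it on a thin curved shell that is separated from the true level set, so that the LSE cannot fit it without displacing that set.

### 1.2. Organization

Section 2 fixes notation and Section 3 presents the counterexample. Section 4 contains the corrected oracle inequalities and the matching lower bounds. Section 5 identifies conditional moment assumptions that restore (2). Section 6 treats the tuning parameter free LSE, and Section 7 lists open questions. The proofs are in the supplement, whose sections carry the prefix "S".

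## 2. Notations and definitions

Put $\alpha=(d-1)/2$ and $Q=[0,1]^d$. For $p\in(1,\infty]$, let $p'$ be the conjugate exponent. A function $h$ is quasiconvex if every level set $S_u(h)=\{x:h(x)\le u\}$ is convex. It is also decreasing if these are *upper sets*, that is, sets closed under increasing any coordinate.

Throughout, $\mathcal H$ is either the class of all Borel quasiconvex functions $\mathbb R^d\to[-1,1]$, or the class of those that are also decreasing. Every result holds for both choices. Any other uniform bound is reduced to $1$ by rescaling. An **LSE** is any measurable choice
$$\widehat\varphi\in\operatorname*{arg\,min}_{h\in\mathcal H}\sum_{i=1}^n\{Y_i-h(X_i)\}^2.$$
This includes the piecewise constant version of MPJM. Write $\|\cdot\|_P$ for the $L_2(P_X)$ norm. The remainder in a sharp oracle inequality is
$$\mathcal E(\widetilde\varphi)=\mathbb E\|\widetilde\varphi-\varphi\|_P^2-\inf_{h\in\mathcal H}\|h-\varphi\|_P^2 .$$
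Our upper bounds use the following condition, which does not require $\varphi\in\mathcal H$.

**(D)** $\|\varphi\|_\infty\le\Phi$, and $X$ has a density bounded by $C_f(1+\|x\|)^{-r}$ for some $r>d$.

MPJM require $r>(d^2+1)/(d-1)$. We write $\mu(dx)=C_f(1+\|x\|)^{-r}dx$.

**Definition 2.1.** Fix $\sigma>0$. We consider three classes of errors.

- $\mathcal N_{p,q}$, for $2\le q<\infty$ and $q\le p\le\infty$: $\ \|\varepsilon\|_q\le\sigma$ and $\|\mathbb E(|\varepsilon|\mid X)\|_p\le\sigma$.
- $\mathcal N_{\rm sg}$: $\ \mathbb E\exp(\varepsilon^2/\sigma^2)\le2$.
- $\mathcal C_s$, for $s\ge1$: $\ \mathbb E(|\varepsilon|^s\mid X)\le\sigma^s$ almost surely.

When $p=q$, the second condition of $\mathcal N_{p,q}$ follows from the first. The two readings of the hypothesis of MPJM are $\mathcal N_{2,2}$ and $\mathcal N_{\infty,2}$.

**Definition 2.2.** For a class $\mathcal N$ of errors, let $\mathcal P(\mathcal N)$ consist of the laws (1) in which $X$ is uniform on $Q$, $\varphi\in\mathcal H$, and $\varepsilon\in\mathcal N$ has a continuous density. Put
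$$\mathfrak L_n(\mathcal N)=\sup_{\mathcal P(\mathcal N)}\mathbb E\|\widehat\varphi-\varphi\|_P^2,\qquad \mathfrak M_n(\mathcal N)=\inf_{\widetilde\varphi}\sup_{\mathcal P(\mathcal N)}\mathbb E\|\widetilde\varphi-\varphi\|_P^2,$$
where the infimum is over all estimators.

Positive constants $c,C$ may change from line to line. They depend only on $d,\sigma,\Phi,C_f$ and the exponents in the assumptions. Bounds involving $n$ are asserted for all sufficiently large $n$. The letter $Z$ denotes a standard normal variable independent of everything else. Expectations of suprema are outer expectations where necessary.

## 3. A counterexample

Write $x=(z,y)\in\mathbb R^{d-1}\times\mathbb R$, let $\kappa=1/\{4(d-1)\}$, and define
$$g(z)=\tfrac14+\kappa\sum_{i=1}^{d-1}(1-z_i)_+^2,\qquad \eta(x)=y-g(z),\qquad \varphi_0=1-2\cdot\mathbf 1\{\eta\ge0\}.\tag{3}$$
Since $g$ is convex and decreasing, $\varphi_0$ is quasiconvex and decreasing.

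Fix $\lambda\in(0,1)$ and let $X$ be uniform on $Q$. Given $X$, let $b$ be Bernoulli with mean $\eta(X)_+^\lambda$. Set
$$Y=1+Z\quad\text{if }b=0,\qquad Y=1-2\eta(X)^{-\lambda}+Z\quad\text{if }b=1.\tag{4}$$

**Theorem 3.1.** *Let $d\ge2$, and suppose that $\lambda>1/2$ if $d=2$. In model (4) the regression function is $\varphi_0$. The error has a continuous density, satisfies $\mathbb E(|\varepsilon|\mid X)\le5$, and has finite moments of every order below $1+1/\lambda$. Every LSE satisfies*
$$\mathbb E\|\widehat\varphi-\varphi_0\|_P^2\ge c\,n^{-2/(d+1+2\lambda)}.$$

The proof is in Section S.2. The distribution (4) does not depend on $n$, and it meets both readings of the hypotheses of MPJM. Yet the risk exceeds $\rho_n$ by a power of $n$. For $d\ge3$, a small $\lambda$ gives such an example with any prescribed finite number of moments.

**Remark 3.2 (The gap in the earlier proof).** MPJM apply Theorem 2.1 of Han (2021) to the functions $\varepsilon\mathbf 1_K(X)$ with $K$ convex. That theorem concerns uniformly bounded classes, for which an $L_1$ bracket of width $u$ has squared $L_2$ width $O(u)$. This implication can fail when $\mathbb E(\varepsilon^2\mid X)$ is unbounded. The characterizations and the algorithm of MPJM do not use this step.

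## 4. Asymptotic properties under unconditional moments

The rates for $\mathcal N_{p,q}$ are governed by the two exponents
$$A=\alpha p'+q',\qquad B=\frac{A}{p'}+\frac2p .\tag{5}$$
We have $A>2$ whenever $d\ge3$, and also whenever $q=2$. Since $B$ is a weighted average of $A$ and $2$, the condition $A>2$ gives $2<B\le A$, with $B=A$ only for $p=\infty$.

### 4.1. Sharp oracle inequalities

Besides the LSE we study an estimator that rounds level sets before correlating them with the responses. For each $J\ge1$, Section S.1 constructs a finite family $\mathcal K_J$ of convex sets, and a map $\Pi_J$ from convex sets to $\mathcal K_J$ with $\mu(K\triangle\Pi_JK)\le2^{-J}$. For $h\in\mathcal H$ put
$$h^{[J]}=1-\int_{-1}^1\mathbf 1_{\Pi_JS_u(h)}\,du .$$
Fix a finite subset of $\mathcal H$ that is $n^{-1}$-dense in $L_1(\mu)$. Let $\check\varphi_J$ minimize
$$\sum_{i\le n/2}\{h(X_i)^2-2Y_ih^{[J]}(X_i)\}$$
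over this subset. Among $\check\varphi_1,\dots,\check\varphi_{\lceil\log_2n\rceil}$, let $\check\varphi$ have the least squared error on the remaining observations. Then $\check\varphi\in\mathcal H$, and its definition uses no information about the errors. We do not claim that it can be computed efficiently.

**Theorem 4.1 (Oracle inequalities).** *Let $d\ge2$, assume (D), and let $\varepsilon\in\mathcal N_{p,q}$. If $A>2$, then*
$$\mathcal E(\widehat\varphi)\le Cn^{-1/A}\qquad\text{and}\qquad\mathcal E(\check\varphi)\le Cn^{-1/B}.$$
*If $A<2$, then $\mathcal E(\widehat\varphi)\le Cn^{-1/2}$. If $A=2$, then $\mathcal E(\widehat\varphi)\le Cn^{-1/2}\log n$.*

The proof is in Section S.3.

### 4.2. Minimax rates and suboptimality of the LSE

Our main result, proved in Section S.4, shows that for $A>2$ neither bound can be improved, even in the well-specified model.

**Theorem 4.2 (Exact rates).** *Let $d\ge2$ and $A>2$. Then, for every choice of LSE,*
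$$\mathfrak L_n(\mathcal N_{p,q})\asymp n^{-1/A}\qquad\text{and}\qquad\mathfrak M_n(\mathcal N_{p,q})\asymp n^{-1/B}.$$
*Thus the LSE is minimax rate optimal if and only if $p=\infty$.*

*Suppose further that $p<\infty$. For every positive sequence $\delta_n\to0$, there is a single law in $\mathcal P(\mathcal N_{p,q})$ under which $\mathbb E\|\widehat\varphi-\varphi\|_P^2\ge\delta_nn^{-1/A}$ for infinitely many $n$. If $p=q$, both lower bounds for the LSE hold with errors that are Gaussian given $X$.*

**Remark 4.3 (Why the rates differ).** Here is an informal account for $p=q=2$. A curved shell of thickness $t$ can carry noise of standard deviation $t^{-1/2}$, and it contains about $t^{-\alpha}$ caps of volume $t^{\alpha+1}$. A unit change of $\varphi$ on one cap is undetectable when $nt^{\alpha+2}\lesssim1$. This gives the minimax rate.

On a thinner shell with $nt^{\alpha+1}\approx1$, each cap holds about one observation, so a convex set can follow the signs of the errors. Doing so lowers the average squared error by about $t^{1/2}$. The LSE will therefore move a whole level set through a distance $t^{1/2}=n^{-1/(d+1)}$ to reach this shell.

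**Remark 4.4 (Two inputs).** For $d=2$, the remainder $n^{-1/2}$ is valid if $A<2$ and invalid if $A>2$. The dividing number of moments is four under an unconditional bound alone. It is three if $\mathbb E(|\varepsilon|\mid X)$ is bounded as well.

Light tails do not close the gap entirely. The next result is proved in Section S.5.

**Theorem 4.5 (Sub-Gaussian errors).** *Let $d\ge4$. Then*
$$\mathfrak L_n(\mathcal N_{\rm sg})\asymp n^{-2/(d+1)}\sqrt{\log n}\qquad\text{and}\qquad\mathfrak M_n(\mathcal N_{\rm sg})\asymp\Big(\frac{\log n}{n}\Big)^{2/(d+1)}.$$
*Under (D) and $\varepsilon\in\mathcal N_{\rm sg}$, the two upper bounds hold for $\mathcal E(\widehat\varphi)$ and $\mathcal E(\check\varphi)$, respectively.*

## 5. Asymptotic properties under conditional moments

The theorem of MPJM becomes correct when the variance bound is imposed conditionally. For $d\ge3$, the following result locates the smallest order of conditional moment that can serve. It is proved in Section S.5.

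**Theorem 5.1.**

*(a) Assume (D) and $\varepsilon\in\mathcal C_s$. Suppose that $s=2$ and $d\ge2$, or that $(d+1)/(d-1)<s\le2$ and $d\ge4$. Then $\mathcal E(\widehat\varphi)\le C\rho_n$. For $d\ge4$ we also have $\mathfrak M_n(\mathcal C_s)\asymp\rho_n$.*

*(b) Let $d\ge3$, $1\le s<(d+1)/(d-1)$ and $2\le q<\infty$. There is $\delta>0$ such that*
$$\mathfrak M_n(\mathcal C_s\cap\mathcal N_{\infty,q})\ge c\,n^{\delta}\rho_n .$$

Part (a) is close in nature to the set-structured bounds of Han (2021) and Ding et al. (2025). We include it as the counterpart of (b), which shows that unconditional moments cannot compensate for a missing conditional one.

## 6. The tuning parameter free LSE

When no bound on $\varphi$ is known, MPJM minimize the squared error over all quasiconvex (and possibly decreasing) functions. They extend the fitted values to a piecewise constant function $\widehat\varphi_\infty$ of the same shape that takes no other values. This function equals the largest fitted value outside the convex hull of the covariates. In the decreasing case, the hull is replaced by the upper set it generates.

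With $q$ moments, the bound of MPJM for $\widehat\varphi_\infty$ loses a factor $n^{2/q}$. The next theorem, proved in Section S.6, shows that the whole of this loss occurs.

**Theorem 6.1.** *Let $d\ge4$ and $2\le q<\infty$.*

*(a) Uniformly over laws satisfying (D), $\varphi\in\mathcal H$ and $\|\varepsilon\|_q\le\sigma$,*
$$\|\widehat\varphi_\infty-\varphi\|_P^2=O_P\big(n^{2/q-2/(d+1)}\big).$$

*(b) Let $X$ be uniform on the convex body $Q\cap\{\eta\ge0\}$, and let $\varphi\equiv0$. For each large $n$ there is an error with a continuous density and $\|\varepsilon\|_q\le\sigma$ such that*
$$\mathbb P\big(\|\widehat\varphi_\infty-\varphi\|_P^2\ge c\,n^{2/q-2/(d+1)}\big)\ge c.$$
*If $q\ge2(d+1)/(d-1)$, this error can also be taken in $\mathcal C_2$.*

So for $d\ge4$ this estimator is uniformly consistent exactly when $q>d+1$. Unlike our other lower bounds, part (b) depends on the rule used to extend the fitted values.

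## 7. Future work

For $d=2$ and $A\le2$ we have not determined the exact well-specified rates. The endpoint $s=(d+1)/(d-1)$ of Theorem 5.1 is also left open for $d\ge4$. The main practical question is whether the mixed-integer programme of MPJM can be modified to attain the rate $n^{-1/B}$.

---

# Supplement

**Summary.** Section S.1 proves a maximal inequality and describes the caps used in all the lower bounds. Sections S.2–S.6 prove the theorems in the order in which they were stated.

## S.1. Some technical results

Let $\mathbb P_n$ be the empirical measure, $P$ the population measure, and $\mathcal K$ the family of Borel convex subsets of $\mathbb R^d$. We use three published facts.

**(F1)** (Bronshtein, 1976; Dudley, 1999, Section 8.4.) For $0<\delta<1$, there are at most $\exp(C_d\delta^{-\alpha})$ pairs of Borel sets $L\subset U$, with $\operatorname{vol}(U\setminus L)$ at most $\delta$ times the volume of the unit ball, such that every convex subset $K$ of that ball satisfies $L\subset K\subset U$ for some pair. Such pairs are called brackets. For $\delta\ge1$, one bracket suffices.

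**(F2)** (van der Vaart, 1998, Lemma 19.33.) For at most $e^H$ functions $f$ with $|f|\le T$ and $Pf^2\le v$, where $H\ge1$,
$$\mathbb E\max_f|(\mathbb P_n-P)f|\le C\big(\sqrt{vH/n}+TH/n\big).$$

**(F3)** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12.) Suppose that laws are indexed by $\{0,1\}^m$, and that neighbours have Kullback–Leibler divergence at most $k_0$. Then every estimator of the index has worst-case expected Hamming error at least $me^{-k_0}/4$.

**Lemma S.1.** *For each $j\ge1$, the family $\mathcal K$ is covered by at most $\exp(C2^{j\alpha})$ brackets with $\mu(U\setminus L)\le2^{-j}$.*

*Proof.* Let $R_0$ be the unit ball, and let $R_k=\{2^{k-1}<\|x\|\le2^k\}$ for $k\ge1$. Apply (F1), rescaled to the ball of radius $2^k$, with $\delta_k=c2^{-j}2^{k(r-d)/2}$. Intersect the resulting brackets with $R_k$, and take unions over $k$ in all possible ways. Each combined bracket has $\mu$-width at most $C\sum_k2^{k(d-r)}\delta_k$, which is at most $2^{-j}$ for small $c$. The logarithm of their number is at most $C\sum_k\delta_k^{-\alpha}\le C2^{j\alpha}$. ∎

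Order the brackets of level $j$, and let $[L_j(K),U_j(K)]$ be the first one containing $K$. In each bracket that is used, choose one member of $\mathcal K$. Let $\Pi_jK$ be the member chosen in $[L_j(K),U_j(K)]$. Let $\mathcal K_j$ consist of the chosen sets and $\mathbb R^d$.

The levels $u$ for which $S_u(h)$ lies in a given bracket form an interval, so $h^{[J]}$ is well defined. Discretizing the levels and applying Lemma S.1 shows that $\mathcal H$ is totally bounded in $L_1(\mu)$. This justifies the definition of $\check\varphi$.

For a random variable $W$ observed together with $X$, put
$$\Delta(W)=\sup_{K\in\mathcal K}|(\mathbb P_n-P)W\mathbf 1_K|,\qquad \Delta_J(W)=\max_{K\in\mathcal K_J}|(\mathbb P_n-P)W\mathbf 1_K|.$$
Every $h\in\mathcal H$ satisfies $h=1-\int_{-1}^1\mathbf 1_{S_u(h)}\,du$ and $h^2=1-\int_{-1}^12u\,\mathbf 1_{S_u(h)}\,du$. Hence, for $h,\tilde h\in\mathcal H$,
$$\begin{aligned}|(\mathbb P_n-P)h^2|&\le2\Delta(1),& |(\mathbb P_n-P)Wh|&\le3\Delta(W),\\ |(\mathbb P_n-P)W(h-\tilde h)|&\le4\Delta(W),& |(\mathbb P_n-P)(h-\tilde h)^2|&\le16\Delta(1).\end{aligned}\tag{S.1}$$
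For the last bound, write the square as a double integral and use that $\mathcal K$ is closed under intersection.

**Lemma S.2.** *Let $P_X\le\mu$ and $1<s\le2$. Let $M,V$ be positive nondecreasing functions on $(0,1]$ such that*
$$\mathbb E|W|\mathbf 1_E(X)\le M(u)\quad\text{and}\quad\mathbb E|W|^s\mathbf 1_E(X)\le V(u)\qquad\text{whenever }P_X(E)\le u.$$
*Put $e_j=V(2^{1-j})^{1/s}(2^{j\alpha}/n)^{1-1/s}$. Then, for every $J\ge1$,*
$$\mathbb E\Delta_J(W)\le C\sum_{j=1}^Je_j,\qquad \mathbb E\Delta(W)\le C\sum_{j=1}^Je_j+2M(2^{-J}).$$

*Proof.* Define decreasing thresholds $T_j=\{nV(2^{1-j})2^{-j\alpha}\}^{1/s}$ for $j\le J$, and put $T_{J+1}=0$. For $j\le J$,
$$e_j=V(2^{1-j})T_j^{1-s}=T_j2^{j\alpha}/n.$$
Write $L_j=L_j(K)$ and $U_j=U_j(K)$, with $L_0=\emptyset$ and $U_0=\mathbb R^d$. Then
$$\begin{aligned}W\mathbf 1_K={}&W\mathbf 1\{|W|>T_1\}\mathbf 1_K+\sum_{j=1}^JW\mathbf 1\{|W|\le T_j\}(\mathbf 1_{L_j}-\mathbf 1_{L_{j-1}})\\&+\sum_{j=1}^JW\mathbf 1\{T_{j+1}<|W|\le T_j\}(\mathbf 1_K-\mathbf 1_{L_j}).\end{aligned}$$
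The first term contributes at most $2V(1)T_1^{1-s}=2e_1$ to $\mathbb E\Delta(W)$.

The $j$th term of the first sum ranges over at most $\exp(C2^{j\alpha})$ functions, each bounded by $T_j$. It vanishes outside $(U_j\setminus L_j)\cup(U_{j-1}\setminus L_{j-1})$. Its second moment is therefore at most $2T_j^{2-s}V(2^{1-j})=2T_je_j$. By (F2) it contributes at most $Ce_j$.

The $j$th term $f$ of the second sum satisfies $|f|\le\bar f$, where
$$\bar f=|W|\mathbf 1\{T_{j+1}<|W|\le T_j\}\mathbf 1_{U_j\setminus L_j}.$$
Thus $|(\mathbb P_n-P)f|\le|(\mathbb P_n-P)\bar f|+2P\bar f$. The expected maximum of the first part is at most $Ce_j$, by (F2) as before. For $j<J$ we have $P\bar f\le V(2^{-j})T_{j+1}^{1-s}=e_{j+1}$. For $j=J$ we have $P\bar f\le M(2^{-J})$. This proves the bound for $\Delta$.

For $\Delta_J$, use $L_J=U_J=K$ at the last level. This is allowed because $|\mathcal K_J|\le\exp(C2^{J\alpha})$. The term involving $M$ then vanishes. ∎

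**Lemma S.3.** *Let $P_X\le\mu$, let $(s,d)$ be as in Theorem 5.1(a), and suppose that $\mathbb E(|W|^s\mid X)\le w^s$ for a constant $w$. Then $\mathbb E\Delta(W)\le Cw\rho_n$.*

*Proof.* By scaling, take $w=1$. Apply Lemma S.2 with $M(u)=V(u)=u$ and $2^{-J}\asymp n^{-1/(\alpha+1)}$. Here $e_j\asymp n^{1/s-1}2^{j\{\alpha(s-1)-1\}/s}$. For $s=2$, these terms decrease geometrically if $d=2$, and are constant if $d=3$. In the remaining cases $\alpha(s-1)>1$, so the sum has the order of $e_J\asymp n^{-1/(\alpha+1)}$. ∎

**The caps.** Recall (3), and put $\Omega_a=\{\eta\ge a\}$, a convex upper set. Since $1/4\le g\le1/2$ on $[0,1]^{d-1}$,
$$\operatorname{vol}(Q\cap\{a\le\eta<a'\})=a'-a\qquad(0\le a<a'\le1/2).$$
Let $t_0=\kappa/64$, $0<t\le t_0$ and $0\le a\le1/4$. Define the grid and the caps
$$\Lambda_t=\big(2\sqrt{t/\kappa}\,\mathbb Z\big)^{d-1}\cap[1/4,3/4]^{d-1},\qquad C_{v,a}=\{x\in Q:a\le\eta(x)<a+t-\kappa\|z-v\|^2\},\quad v\in\Lambda_t.$$
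The caps are disjoint and lie in $\{a\le\eta<a+t\}$. Moreover,
$$|\Lambda_t|\asymp t^{-\alpha},\qquad \operatorname{vol}(C_{v,a})=c_*t^{\alpha+1},$$
where $c_*$ depends only on $d$.

Let $\ell_v$ be the affine function tangent to $g$ at $v$. Its slopes are nonpositive, $\ell_v\le g$ everywhere, and $g-\ell_v=\kappa\|z-v\|^2$ on $[0,1]^{d-1}$. For $I\subset\Lambda_t$, the set
$$K(I,a)=\Omega_a\cap\bigcap_{v\in I}\{y-\ell_v(z)\ge a+t\}$$
is therefore a convex upper set, and
$$\Omega_{a+t}\subset K(I,a)\subset\Omega_a,\qquad Q\cap K(I,a)=(Q\cap\Omega_a)\setminus\bigcup_{v\in I}C_{v,a}.\tag{S.2}$$
In particular, $h_{I,a}=1-2\cdot\mathbf 1_{K(I,a)}$ belongs to $\mathcal H$.

## S.2. Proof of Theorem 3.1

On $\{\eta>0\}$ we have $Y-\varphi_0(X)=2(1-b\eta^{-\lambda})+Z$, and on $\{\eta<0\}$ we have $Y-\varphi_0(X)=Z$. Hence $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(|\varepsilon|\mid X)\le5$. The Gaussian summand gives $\varepsilon$ a continuous density. Since $\eta(X)$ has density at most one,
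$$\mathbb E|\varepsilon|^q\le C+C\int_0^1u^{-\lambda(q-1)}\,du<\infty\qquad\text{for }1\le q<1+1/\lambda.$$

Take $t=n^{-1/(\alpha+1+\lambda)}$. Let $I$ consist of those $v\in\Lambda_t$ for which $C_{v,0}$ contains no $X_i$ with $b_i=1$. We have $\mathbb P(X\in C_{v,0},\,b=1)\le c_*t^{\alpha+1+\lambda}=c_*/n$. Therefore $\mathbb E|I|\ge c|\Lambda_t|$.

Put $h=\max(\widehat\varphi,h_{I,0})\in\mathcal H$. On the caps indexed by $I$, $h=1$ and $\varphi_0=-1$. Thus $\mathbb E\|h-\varphi_0\|_P^2\ge ct$.

On $K(I,0)$ we have $h=\widehat\varphi$. Every observation outside $K(I,0)$ has $b_i=0$, so that $Y_i=h(X_i)+Z_i$. Comparing the squared errors of $\widehat\varphi$ and $h$ gives
$$\mathbb P_n(\widehat\varphi-h)^2\le2\,\mathbb P_nZ(\widehat\varphi-h).$$
By (S.1) and Lemma S.3,
$$\mathbb E\|\widehat\varphi-h\|_P^2\le8\,\mathbb E\Delta(Z)+16\,\mathbb E\Delta(1)\le C\rho_n.$$
Consequently
$$\mathbb E\|\widehat\varphi-\varphi_0\|_P^2\ge\tfrac12\mathbb E\|h-\varphi_0\|_P^2-\mathbb E\|\widehat\varphi-h\|_P^2\ge ct-C\rho_n.$$
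Finally, $\alpha+1+\lambda>\max(2,\alpha+1)$, so $\rho_n=o(t)$. ∎

## S.3. Proof of Theorem 4.1

Let $R(h)=P(h^2-2Yh)=\|h-\varphi\|_P^2-\|\varphi\|_P^2$. The LSE minimizes the empirical version of $R$. By (S.1),
$$R(\widehat\varphi)-\inf_{\mathcal H}R\le4\Delta(1)+12\Delta(Y).\tag{S.3}$$
For the rounded criterion, we have
$$\mathbb P_n(h^2-2Yh^{[J]})-R(h)=(\mathbb P_n-P)h^2-2(\mathbb P_n-P)Yh^{[J]}-2P\varphi(h^{[J]}-h).$$
The right side is at most $2\Delta(1)+6\Delta_J(Y)+4\Phi2^{-J}$ in absolute value. Restricting $h$ to the finite dense subset increases $\inf R$ by at most $C/n$.

Now condition on the first half of the sample. For each candidate $h$, the variable $h^2-2Yh$ has variance at most $C$. Bounding a maximum by the root of a sum of squares shows that the final selection costs at most $C\sqrt{n^{-1}\log n}$ in expectation. Thus, for every $J\le\lceil\log_2n\rceil$,
$$\mathcal E(\check\varphi)\le C\Big\{\mathbb E\Delta(1)+\mathbb E\Delta_J(Y)+2^{-J}+\sqrt{n^{-1}\log n}\Big\}.\tag{S.4}$$
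Here $\Delta$ and $\Delta_J$ refer to $\lfloor n/2\rfloor$ observations, which affects only the constants.

Let $P_X(E)\le u$. Two applications of Hölder's inequality give
$$\mathbb E|\varepsilon|\mathbf 1_E\le\sigma u^{1/p'},\qquad \mathbb E\varepsilon^2\mathbf 1_E\le(\mathbb E|\varepsilon|\mathbf 1_E)^{2-q'}(\mathbb E|\varepsilon|^q)^{q'-1}\le\sigma^2u^{(2-q')/p'}.$$
Since $\varphi$ is bounded, Lemma S.2 applies to $W=Y$ with $s=2$, $M(u)=Cu^{1/p'}$ and $V(u)=Cu^{(2-q')/p'}$. By (5),
$$\alpha-\frac{2-q'}{p'}=\frac{A-2}{p'}=B-2,\qquad\text{so that}\qquad e_j\le Cn^{-1/2}2^{j(B-2)/2}.$$

Suppose that $A>2$. Then $\sum_{j\le J}e_j\le Cn^{-1/2}2^{J(B-2)/2}$. Choosing $2^{-J}\asymp n^{-p'/A}$ gives
$$\mathbb E\Delta(Y)\le Cn^{-1/A}.\tag{S.5}$$
Choosing $2^{-J}\asymp n^{-1/B}$ gives $\mathbb E\Delta_J(Y)\le Cn^{-1/B}$. Also $A\ge B>\max(2,\alpha+1)$, because $(2-q')/p'<1$. Hence $\mathbb E\Delta(1)\le C\rho_n$ and $\sqrt{n^{-1}\log n}$ are both $o(n^{-1/B})$. The two claims follow from (S.3) and (S.4).

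If $A\le2$, then $d=2$. Take $2^{-J}\asymp1/n$, so that $M(2^{-J})\le Cn^{-1/2}$. The sum of the $e_j$ is at most $Cn^{-1/2}$ if $A<2$, and at most $Cn^{-1/2}\log n$ if $A=2$. Now apply (S.3). ∎

## S.4. Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1. For the lower bounds we need two lemmas. In both, $X$ is uniform on $Q$.

**Lemma S.4 (All estimators).** *Let $0<t\le t_0$, $\pi,\tau\in(0,1]$ and $w\ge2$, and let $k$ be a positive integer. Suppose that $kt\le1/4$ and $n\pi t^{\alpha+1}\le w^2$. Then there is a finite family of models (1), with $\varphi\in\mathcal H$ and $\varepsilon=\tau(\varepsilon^\circ+Z)$, over which every estimator has maximal risk at least $c\tau^2t/k$.*

*In each model, $\varepsilon^\circ=0$ for $X$ outside a set of volume at most $kt$, and*
$$\{\mathbb E(|\varepsilon^\circ|^s\mid X)\}^{1/s}\le w\pi^{1/s-1}/k\quad\text{for all }s\ge1,\qquad |\varepsilon^\circ|\le w/(\pi k).$$

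*Proof.* For subsets $I_0,\dots,I_{k-1}$ of $\Lambda_t$, put
$$\psi=-\frac1k\sum_{j=0}^{k-1}\mathbf 1_{K(I_j,jt)}.$$
These sets are nested by (S.2), so $\tau\psi\in\mathcal H$. On the cap $C_{v,jt}$,
$$\psi=-\frac{j+1/2}{k}+\frac{\theta}{2k},$$
where $\theta=1$ if $v\in I_j$ and $\theta=-1$ otherwise. At points of $Q$ outside all the caps, $\psi$ does not depend on the $I_j$.

Given that $X$ lies in a cap with sign $\theta$, let $\Xi=\pm w/\pi$ with probabilities $\pi(1\pm\theta/w)/2$, and let $\Xi=0$ otherwise. Then $\mathbb E(\Xi\mid X)=\theta$, and we set $\varepsilon^\circ=(\Xi-\theta)/(2k)$. Outside the caps, set $\Xi=\varepsilon^\circ=0$. The stated bounds follow from $\mathbb E(|\Xi|^s\mid X)\le w^s\pi^{1-s}$ and $|\Xi|\le w/\pi$.

The response $Y=\tau\{\psi(X)+\varepsilon^\circ+Z\}$ is a function of $(X,\Xi,Z)$ that does not involve the signs. Changing one sign changes the conditional law of $\Xi$ on one cap only, where the chi-squared divergence is at most
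$$2\cdot\frac{(\pi/w)^2}{\pi/4}=\frac{8\pi}{w^2}.$$
The Kullback–Leibler divergence between the two samples is therefore at most $8nc_*t^{\alpha+1}\pi/w^2\le8c_*$.

From any estimator of $\tau\psi$, estimate each sign by choosing the nearer of the two possible constants in $L_2$ of its cap. Each wrong sign costs at least $c_*t^{\alpha+1}\{\tau/(2k)\}^2$. There are $k|\Lambda_t|\asymp kt^{-\alpha}$ signs, and (F3) completes the proof. ∎

**Lemma S.5 (Least squares).** *There are $c_0,c_1>0$, depending only on $d$, with the following property. Let $t,w>0$ and $\pi\in(0,1]$ satisfy $n\pi t^{\alpha+1}=1$, and suppose that $a=c_0wt$ lies in $[t,t_0]$. Put*
$$\varepsilon^\circ=\frac w\pi\,b\,\zeta\,\mathbf 1\Big\{X\in\bigcup_{v\in\Lambda_t}C_{v,a}\Big\},$$
*where $X,b,\zeta$ are independent, $b$ is Bernoulli with mean $\pi$, and $\zeta$ is either standard normal or a uniform sign. Let $\xi$ satisfy $\mathbb E(\xi\mid X)=0$ and $\mathbb E\Delta(\xi)\le a$. Then, in the model $Y=\varphi_0(X)+\varepsilon^\circ+\xi$, every LSE satisfies*
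$$\mathbb E\|\widehat\varphi-\varphi_0\|_P^2\ge c_1a.$$

*Proof.* Write $C_v=C_{v,a}$. The number $m_v$ of indices $i$ with $X_i\in C_v$ and $b_i=1$ is binomial with parameters $n$ and $c_*/n\le1/2$. Hence $\mathbb P(m_v=1)\ge c$ and $\mathbb Em_v^2\le C$. Note also that $w/(n\pi)=wt^{\alpha+1}$.

*Step 1: the LSE correlates with the noise.* Let $I=\{v:\mathbb P_n\varepsilon^\circ\mathbf 1_{C_v}>0\}$ and $h^*=h_{I,a}$. By (S.2),
$$\mathbb E\,\mathbb P_n\varepsilon^\circ(h^*-\varphi_0)=2\sum_v\mathbb E(\mathbb P_n\varepsilon^\circ\mathbf 1_{C_v})_+\ge2\sum_v\mathbb P(m_v=1)\,wt^{\alpha+1}\,\mathbb E\zeta_+\ge c_2wt.$$
The constant $c_2$ depends only on $d$, and in particular not on $a$. We define $c_0=c_2/16$, so that the right side equals $16a$.

The function $h^*-\varphi_0$ vanishes outside $\{0\le\eta<2a\}$. Thus $\mathbb E\,\mathbb P_n(h^*-\varphi_0)^2\le8a$. Since $\widehat\varphi$ has no larger squared error than $h^*$,
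$$\mathbb P_n\varepsilon^\circ(\widehat\varphi-\varphi_0)\ge\mathbb P_n\varepsilon^\circ(h^*-\varphi_0)-\tfrac12\mathbb P_n(h^*-\varphi_0)^2-\mathbb P_n\xi(\widehat\varphi-h^*).$$
The last term is at most $4\Delta(\xi)$ in absolute value, by (S.1). Therefore
$$\mathbb E\,\mathbb P_n\varepsilon^\circ(\widehat\varphi-\varphi_0)\ge16a-4a-4a=8a.\tag{S.6}$$

*Step 2: changing the fit on the caps is expensive.* We claim that every $h\in\mathcal H$ satisfies
$$\sum_v\sup_{C_v}(h-\varphi_0)^2\le\frac{C}{a\,t^\alpha}\|h-\varphi_0\|_P^2.\tag{S.7}$$
The function $F=(h+1)^2$ is nonnegative and quasiconvex, and it equals $(h-\varphi_0)^2$ on $\Omega_0$. For $x=(z,y)\in C_v$, consider the origin-symmetric set
$$G_x=\Big\{(\tilde z,\tilde y):\|\tilde z\|\le\sqrt{a/(2\kappa)},\ |\tilde y-\nabla g(z)^\top\tilde z|\le a/2\Big\}.$$
Its volume is a constant multiple of $a^{\alpha+1}$. For $(\tilde z,\tilde y)\in G_x$, we have $\|z+\tilde z-v\|\le2\sqrt{a/\kappa}\le1/4$. Hence $z+\tilde z\in[0,1]^{d-1}$, where $g$ is quadratic, and
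$$\eta\{x+(\tilde z,\tilde y)\}=\eta(x)+\tilde y-\nabla g(z)^\top\tilde z-\kappa\|\tilde z\|^2\in[0,3a].$$
It follows that $x+G_x$ is contained in
$$E_v=\{(z',y')\in Q\cap\Omega_0:\|z'-v\|\le2\sqrt{a/\kappa}\}.$$
Quasiconvexity and nonnegativity give $F(x)\le F(x+\tilde x)+F(x-\tilde x)$. Averaging over $\tilde x\in G_x$ yields
$$\sup_{C_v}F\le Ca^{-\alpha-1}\int_{E_v}(h-\varphi_0)^2.$$
Since $a\ge t$, each point lies in at most $C(a/t)^\alpha$ of the sets $E_v$. Summing over $v$ proves (S.7).

*Step 3: conclusion.* Put $W_v=\mathbb P_n|\varepsilon^\circ|\mathbf 1_{C_v}$. Then
$$\sum_v\mathbb EW_v^2\le\sum_v(wt^{\alpha+1})^2\,\mathbb Em_v^2\le Cw^2t^{\alpha+2}.$$
Apply the Cauchy–Schwarz inequality to the sum over $v$ and to the expectation. With (S.6) and (S.7), this gives
$$8a\le\mathbb E\sum_vW_v\sup_{C_v}|\widehat\varphi-\varphi_0|\le Cwt\,\Big(a^{-1}\mathbb E\|\widehat\varphi-\varphi_0\|_P^2\Big)^{1/2}.$$
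Since $wt=a/c_0$, the lemma follows. ∎

We now prove the theorem. For a given $t$, take $\pi=t^{q'/p'-1}$, which lies in $(0,1]$ because $p'\le q'$. This choice gives
$$\pi t^{\alpha+1}=t^{A/p'},\qquad t^{-1/p}\,\pi^{1/q-1}\,t^{1/q}=1.\tag{S.8}$$

*The minimax lower bound.* Apply Lemma S.4 with $k=1$, $t=n^{-1/B}$ and $w=2t^{-1/p}$. By (5) and (S.8), $n\pi t^{\alpha+1}=t^{-2/p}\le w^2$. Moreover, $\|\mathbb E(|\varepsilon^\circ|\mid X)\|_p\le2$ and $\|\varepsilon^\circ\|_q\le2$. For a small constant $\tau$, all the models therefore lie in $\mathcal P(\mathcal N_{p,q})$. Hence $\mathfrak M_n\ge cn^{-1/B}$.

*The lower bound for the LSE.* If $p=\infty$, then $A=B$, and the previous bound suffices. Let $p<\infty$. Apply Lemma S.5 with $\zeta$ normal and
$$t=n^{-p'/A},\qquad w=\tau t^{-1/p},\qquad \xi=\tau Z.$$
By (S.8), $n\pi t^{\alpha+1}=1$, and both norms of $\varepsilon^\circ$ in the definition of $\mathcal N_{p,q}$ are at most $C\tau$. The law thus lies in $\mathcal P(\mathcal N_{p,q})$ for a small constant $\tau$.

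Here $a=c_0\tau n^{-1/A}$. Since $w\to\infty$, we have $a\in[t,t_0]$ for large $n$. Since $A>\max(2,\alpha+1)$, Lemma S.3 gives $\mathbb E\Delta(\xi)\le C\rho_n\le a$ for large $n$. Hence $\mathfrak L_n\ge cn^{-1/A}$.

*A single law.* By increasing $\delta_n$, we may assume that $\delta_n\ge1/\log n$. For sample sizes $n_1<n_2<\cdots$, let $\varepsilon_k^\circ$ be the noise just constructed for $n=n_k$, with $\tau$ replaced by $\tau_k=\delta_{n_k}^{1/2}$. Use independent copies of $(b,\zeta)$ for different $k$. Write $t_k=n_k^{-p'/A}$ and $a_k=c_0\tau_kn_k^{-1/A}$.

Choose each $n_k$ in turn so large that:

1. $\tau_k\le2^{-k}\tau$ and $a_k\in[t_k,t_0]$;
2. $\mathbb E|\varepsilon_k^\circ|\le2^{-k-2}a_l$ for all $l<k$;
3. at sample size $n_k$, $\ \mathbb E\Delta\big(\tau Z+\sum_{l<k}\varepsilon_l^\circ\big)\le a_k/2$.

The first condition can be met because $\tau_k\ge(\log n_k)^{-1/2}$ and $p<\infty$. The second can be met because $\mathbb E|\varepsilon_k^\circ|\le\tau_kn_k^{-1/A}$. In the third, the variable has a bounded conditional variance and does not depend on $n_k$. Lemma S.3 therefore bounds the left side by $O(\rho_{n_k})=o(a_k)$.

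Put $\varepsilon=\tau Z+\sum_k\varepsilon_k^\circ$ and $\varphi=\varphi_0$. The series converges in $L_q$, and the law lies in $\mathcal P(\mathcal N_{p,q})$ for small $\tau$. At sample size $n_k$, the remainder $\xi=\varepsilon-\varepsilon_k^\circ$ satisfies
$$\mathbb E\Delta(\xi)\le a_k/2+2\sum_{l>k}\mathbb E|\varepsilon_l^\circ|\le a_k.$$
By Lemma S.5, the risk is at least $c_0c_1\delta_{n_k}^{1/2}n_k^{-1/A}$. For large $k$ this exceeds $\delta_{n_k}n_k^{-1/A}$.

If $p=q$, then $\pi=1$ throughout. The errors in both constructions for the LSE are then Gaussian given $X$. ∎

## S.5. Proofs of Theorems 4.5 and 5.1

*Proof of Theorem 4.5.* Let $P_X(E)=u_0\le u$ with $u_0>0$. Jensen's inequality, applied conditionally on $X\in E$, gives
$$\mathbb E\varepsilon^2\mathbf 1_E\le\sigma^2u_0\log(2/u_0)\le\sigma^2u\log(2e/u).$$
Thus Lemma S.2 applies to $Y$ with $s=2$, $V(u)=Cu\log(2e/u)$ and $M(u)=\{uV(u)\}^{1/2}$. Since $\alpha>1$,
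$$\sum_{j\le J}e_j\le C(J/n)^{1/2}2^{J(\alpha-1)/2}.$$
For the LSE, take $2^{-J}\asymp n^{-1/(\alpha+1)}$ and use (S.3). For $\check\varphi$, take $2^{-J}\asymp(n^{-1}\log n)^{1/(\alpha+1)}$ and use (S.4). This proves the upper bounds.

For the minimax lower bound, apply Lemma S.4 with
$$k=\pi=1,\qquad w=\sqrt{\log n},\qquad t=(n^{-1}\log n)^{1/(\alpha+1)}.$$
For the LSE, apply Lemma S.5 with $\zeta$ a uniform sign and
$$\pi=1,\qquad w=\tau\sqrt{\log n},\qquad t=n^{-1/(\alpha+1)},\qquad\xi=\tau Z.$$
Its hypotheses hold for large $n$, because $w\to\infty$ and $\mathbb E\Delta(\xi)\le Ct$.

In both constructions $\varepsilon=\tau(W+Z)$, where $|W|\le\sqrt{\log n}$ and $\mathbb P(W\ne0)\le t$. Hence $\mathbb Ee^{cW^2}\le1+tn^c\le2$ for a small constant $c$. It follows that $\varepsilon\in\mathcal N_{\rm sg}$ for a small constant $\tau$. The two lemmas give lower bounds of orders $t$ and $wt$, respectively, as required. ∎

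*Proof of Theorem 5.1.* The upper bound in (a) follows from (S.3) and Lemma S.3. Note that (S.3) requires only $\mathbb E|Y|<\infty$. The lower bound in (a) is Lemma S.4 with $k=\pi=1$, $w=2$, $t=n^{-1/(\alpha+1)}$ and a small constant $\tau$.

For (b), let $\gamma>0$ and apply Lemma S.4 with
$$\pi=n^{-\gamma},\qquad w=2,\qquad t=(n\pi)^{-1/(\alpha+1)},\qquad k=\lceil\pi^{1/s-1}\rceil.$$
Then $\mathbb E(|\varepsilon^\circ|^s\mid X)\le2^s$. We also have $kt\le2t/\pi$ and $\mathbb E|\varepsilon^\circ|^q\le kt(2/\pi)^q$. Both quantities tend to zero if $\gamma$ is small enough in terms of $d$ and $q$. For a small constant $\tau$, the errors thus lie in $\mathcal C_s\cap\mathcal N_{\infty,q}$. The resulting lower bound has order
$$t/k\ge\tfrac12\,n^{-1/(\alpha+1)}\,n^{\gamma\{1/s-\alpha/(\alpha+1)\}}.$$
The last exponent is positive, because $s<(\alpha+1)/\alpha=(d+1)/(d-1)$. Take $\delta$ to be half of it, which also absorbs the logarithm in $\rho_n$ when $d=3$. ∎

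## S.6. Proof of Theorem 6.1

(a) Truncation at $\pm\max_i|Y_i|$ preserves both shape constraints. It strictly lowers the squared error whenever it changes a fitted value. Hence $\|\widehat\varphi_\infty\|_\infty\le\max_i|Y_i|$.

For $L\ge1$, put $\Gamma=1+Ln^{1/q}$. By Markov's inequality, $\max_i|Y_i|\le\Gamma$ with probability at least $1-(\sigma/L)^q$. On this event, $\widehat\varphi_\infty$ is an LSE over $\Gamma\mathcal H$, a class that contains $\varphi$. Rescaling (S.3) gives
$$\|\widehat\varphi_\infty-\varphi\|_P^2\le4\Gamma^2\Delta(1)+12\Gamma\Delta(Y).$$
Lemma S.3 gives $\mathbb E\Delta(1)\le Cn^{-1/(\alpha+1)}$. With $p=q$, (S.5) gives
$$\mathbb E\Delta(Y)\le Cn^{-(1-1/q)/(\alpha+1)}\le Cn^{1/q-1/(\alpha+1)}.$$
A second application of Markov's inequality proves (a).

(b) Take $t=n^{-1/(\alpha+1)}$ and $N=|\Lambda_t|\asymp n^{\alpha/(\alpha+1)}$. Each cap $C_{v,0}$ has probability $c_3/n$, where $c_3=c_*/\operatorname{vol}(Q\cap\Omega_0)$. Let $b$ be Bernoulli with mean $1/N$ and let $\zeta$ be a uniform sign, with $X,b,\zeta$ independent. Put
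$$\varepsilon=\tau\Big(n^{1/q}\,b\,\zeta\,\mathbf 1\Big\{X\in\bigcup_vC_{v,0}\Big\}+Z\Big).$$
The first summand in the parentheses has $q$th absolute moment $c_3$. Its conditional variance is at most $n^{2/q}/N$, which is bounded when $q\ge2(d+1)/(d-1)$. A small constant $\tau$ therefore gives the required moment bounds.

Let $F_i$ be the event that:

- $X_i$ lies in a cap, $b_i=\zeta_i=1$ and $Z_i\ge0$;
- no other $X_l$ lies in the same cap;
- no other $X_l$ with $b_l=1$ lies in any cap.

These events are disjoint, and
$$\mathbb P(F_i)\ge\frac{c_3}{4n}\Big(1-\frac{2c_3}{n}\Big)^{n-1}.$$
Their union thus has probability at least $c$.

On $F_i$, let $C_{v,0}$ be the cap containing $X_i$. All the other covariates lie in $K=K(\{v\},0)$. Replace $\widehat\varphi_\infty$ by $\max(\widehat\varphi_\infty,Y_i)$ outside $K$. The new level sets are $S_u(\widehat\varphi_\infty)$ for $u\ge Y_i$, and $S_u(\widehat\varphi_\infty)\cap K$ for $u<Y_i$. The shape constraints are preserved, and only the $i$th fitted value can change. Optimality therefore forces
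$$\widehat\varphi_\infty(X_i)\ge Y_i\ge\tau n^{1/q}.$$

Let $I$ index the caps that contain no observation. Then $\mathbb E|I|\ge cN$. Also $\operatorname{var}|I|\le N$, since the events that different caps are empty are negatively correlated. By Chebyshev's inequality, $|I|\ge\frac12\mathbb E|I|$ with probability tending to one.

All the covariates lie in the convex upper set $K(I,0)$. Hence $\widehat\varphi_\infty$ equals the largest fitted value on every empty cap. With probability bounded away from zero, we conclude that
$$\|\widehat\varphi_\infty\|_P^2\ge\tau^2n^{2/q}\,\frac{c_3|I|}{n}\ge c\,n^{2/q-2/(d+1)}.\qquad\blacksquare$$
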